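# Sharp Convergence Rates for Langevin Value Tracking with Greedy Policies and Experience Replay

Claude

*Autonomous unpublished manuscript*

## Abstract

Langevin samplers allow a reinforcement learning (RL) agent to track the uncertainty of its value function. Shih and Liang (2024) support this approach with a 2-Wasserstein bound for stochastic gradient Langevin dynamics (SGLD). Their bound grows with the number of stages $K$. It also requires a Lipschitz gradient field and exact draws from the stationary distribution of each policy. We remove these restrictions and determine the worst-case rate. The data may come from one trajectory, controlled by a discontinuous policy and reused through a replay buffer of length $R$. The mean update may be discontinuous and need not be a gradient. For learning rates $\epsilon_k=\epsilon_0k^{-\varpi}$ with $\varpi\in(0,1)$, the error of the last iterate is $O(\sqrt{R\epsilon_K})$. If the update is smooth in the parameter, the error is $O(\sqrt{\epsilon_K}+R\epsilon_K)$, even for a greedy policy. Both bounds have matching lower bounds, jointly in $R$ and $K$. The theory covers ReLU networks with clipped temporal-difference updates and $\varepsilon$-greedy exploration in finite environments.

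## 1 Introduction

Value-based RL methods usually return one estimate of the value function. Sampling methods maintain a distribution over its parameters, from which interval estimates can be formed. The Langevinized Kalman Temporal-Difference (LKTD) algorithm of Shih and Liang (2024) is a scalable method of this kind. Its analysis rests on their Theorem 1, a bound on the 2-Wasserstein distance between the law $\mu_K$ of an SGLD iterate and a stationary distribution $\nu$.

A convergence theorem for such a sampler should meet four requirements.

1. *Vanishing error.* The bound should tend to zero at the correct rate.
2. *Feedback.* The data should come from a trajectory steered by the current parameter.
3. *Irregular updates.* Greedy actions and ReLU activations create jumps, and temporal-difference (TD) updates are generally not gradients.
4. *Replay.* The bound should show the price of reusing old transitions.

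Theorem 1 of Shih and Liang does not address the last three, and its right-hand side grows like $K^{1-\varpi}$ when the gradient is noisy. Under weaker assumptions, which allow all of these features, we prove

$$
\mathcal W_2(\mu_K,\nu)\le C\begin{cases}\sqrt{R\epsilon_K}&\text{in general},\\ \sqrt{\epsilon_K}+R\epsilon_K&\text{for smooth updates},\end{cases}
$$

and we show that neither rate can be improved.

The usual treatment of controlled Markov data needs nearby parameters to generate nearby transition kernels. This fails for greedy policies. We use instead the fact that the injected Gaussian noise limits the time spent near a policy switch. An occupation estimate with a random radius turns this fact into a substitute for Gronwall's inequality.

**Related Works.** The bound of Shih and Liang adapts Raginsky et al. (2017). Time-uniform bounds are now available for independent data. Li and Wang (2025) obtain first-order accuracy under additional smoothness and bounded gradient errors. For strongly convex potentials, Paulin and Whalley (2026) prove $\mathcal W_2$ order $1$ under four noise moments, and the sharp order $1/2$ under two. Zhou and Chen (2026) study a tamed nonconvex scheme with a $C^2$ mean field and higher noise moments. They obtain $\mathcal W_2$ order $1$ for gradient fields and $1/2$ in general. Like them, we combine a finite-time estimate with contraction toward $\nu$.

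Chau et al. (2021) allow dependent data that the parameter does not influence. Lim et al. (2022) allow discontinuous stochastic gradients that are continuous on average, and Johnston and Sabanis (2023) treat exact discontinuous gradients. For stochastic approximation without injected noise, Fort et al. (2016) allow discontinuous updates under a continuity condition on the kernel. Chen and Maguluri (2026, Section 6.2) identify $\varepsilon$-greedy kernels as an obstacle to a general finite-time theory. We know of no earlier Wasserstein rate for SGLD with a discontinuously controlled kernel, nor of sharp bounds for it in the buffer length. The standard tools in our proofs are credited where they are used.

## 2 Background

### 2.1 Policy-Controlled Data

A parameter $\theta\in\mathbb R^d$ defines a function $Q_\theta$ and hence a policy, such as the $\varepsilon$-greedy policy of $Q_\theta$. Under this policy, the transition tuples $z=(s,a,r,s',a')$ form a Markov chain with kernel $P_\theta$ on a measurable space $\mathcal Z$. During training the parameter changes at every stage. With $\mathcal F_k$ denoting the history through stage $k$, we assume

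$$
\mathbb P(z_k\in\cdot\mid\mathcal F_{k-1})=P_{\theta_{k-1}}(z_{k-1},\cdot).
$$

The buffer holds the last $R\ge1$ tuples. Its initial contents $z_j$, $j\le0$, are arbitrary and $\mathcal F_0$-measurable.

### 2.2 The SGLD Sampler

We study the recursion

$$
\theta_k=\theta_{k-1}-\epsilon_k\Big[\frac1R\sum_{i=0}^{R-1}G(\theta_{k-1},z_{k-i})+\xi_k\Big]+\sigma\sqrt{\epsilon_k}\,\mathfrak e_k,\qquad \sigma=\sqrt{2/\beta}. \tag{1}
$$

Here $\beta>0$, the learning rates are positive, deterministic and nonincreasing, and $\mathfrak e_k\sim N(0,I_d)$ is independent of $(\mathcal F_{k-1},z_k,\xi_k)$. The martingale difference $\xi_k$ represents further noise, such as the error from drawing a minibatch out of the buffer. The on-policy case is $R=1$. The sign of $G$ is the one used in the assumptions and proof of Shih and Liang's theorem.

Let $g(\theta)$ be the stationary mean of $G(\theta,\cdot)$ under $P_\theta$. The target $\nu$ is the invariant law of

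$$
dY_t=-g(Y_t)\,dt+\sigma\,dW_t. \tag{2}
$$

If $g=\nabla\mathcal G$, then $\nu\propto e^{-\beta\mathcal G}$, which is the distribution $\nu_{\mathcal N}$ of Shih and Liang.

We write $\mu_k$ for the law of $\theta_k$, $S_k=\sum_{j=1}^k\epsilon_j$, and $\|X\|_2=(\mathbb E|X|^2)^{1/2}$.

## 3 Convergence Theory

### 3.1 Convergence of the Sampler

For a map $f$ from $\mathbb R^d$ to a normed space, let $\operatorname{osc}_f(y,r)$ be the diameter of the image of the open ball $B(y,r)$, with $\operatorname{osc}_f(y,0)=0$. This function is lower semicontinuous. Call $f$ **$L$-regular** if

$$
\frac1{|B(x,s)|}\int_{B(x,s)}\operatorname{osc}_f(y,r)\,dy\le\frac{Lr}{s}\qquad\text{for all }x\in\mathbb R^d,\ r>0,\ 0<s\le1. \tag{3}
$$

Lipschitz maps and indicators of half-spaces are regular, and so are sums of regular maps. Section 4 gives a much larger class.

Assumption A1, stated in the Appendix, asks that $G$, $g$ and a solution of the Poisson equation of $P_\theta$ be regular with linear growth. It also asks that $g$ be dissipative and that $\xi_k$ have two conditional moments. The optional Assumption A2 says that $G(\cdot,z)$ has a bounded Lipschitz derivative. Neither requires continuity of $P_\theta$ or $g$. Set

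$$
\delta_k=\begin{cases}\sqrt{R\epsilon_k}&\text{under Assumption A1},\\ \sqrt{\epsilon_k}+R\epsilon_k&\text{under Assumptions A1 and A2}.\end{cases}
$$

**Theorem 1.** *Under Assumption A1, the diffusion (2) has a unique invariant law $\nu$, and the following hold.*

*(a) There are $c,C,\lambda>0$, depending only on $d$, $\beta$ and the constants $L,m,b$ in the assumptions, such that whenever $0\le j<K$ and $R\epsilon_{j+1}\le c$,*

$$
\mathcal W_2(\mu_K,\nu)\le C(1+\|\theta_j\|_2)e^{-\lambda(S_K-S_j)}+C\max_{j<k\le K}e^{-\lambda(S_K-S_k)}\delta_k. \tag{4}
$$

*(b) Let $\epsilon_k=\epsilon_0k^{-\varpi}$ with $\epsilon_0>0$ and $\varpi\in(0,1)$. There are $c,C>0$, depending in addition only on $\epsilon_0$ and $\varpi$, such that for all $K,R\ge1$ with $R\epsilon_K\le c$,*

$$
\mathcal W_2(\mu_K,\nu)\le C(1+\|\theta_0\|_2)\,\delta_K. \tag{5}
$$

**Remark 1.** For a constant learning rate $\epsilon$, part (a) gives exponential convergence up to an error of order $\sqrt{R\epsilon}$, or $\sqrt\epsilon+R\epsilon$ for smooth updates. Only the mean field $g$ must be dissipative. The individual updates $G(\cdot,z)$ need not be, and no projection is used.

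The setting of Shih and Liang is a special case.

**Corollary 1.** *Suppose $R=1$, $\xi_k=0$, $\epsilon_k=\epsilon_0k^{-\varpi}$ with $\varpi\in(0,1)$, and $\|\theta_0\|_2<\infty$. Let $z_k$ have conditional law $\pi(\cdot\mid\theta_{k-1})$. Suppose $g(\theta)=\int G(\theta,z)\pi(dz\mid\theta)$ is Lipschitz and dissipative, and*

$$
\int|G(\theta,z)-g(\theta)|^2\,\pi(dz\mid\theta)\le L^2(1+|\theta|)^2.
$$

*Then $\mathcal W_2(\mu_K,\nu)\le CK^{-\varpi/2}$ for all $K\ge1$. In particular, this holds with $\nu=\nu_{\mathcal N}$ under the hypotheses of Theorem 1 of Shih and Liang (2024).*

### 3.2 The Cost of Greedy Policies and Replay

Both rates in (5) are attained by fixed models with four possible tuples.

**Theorem 2.** *Let $d=2$, $\beta=1$, $\xi_k=0$, $\theta_0\sim N(0,I_2)$, and $\epsilon_k=\epsilon_0k^{-\varpi}$ with $\epsilon_0\in(0,1]$ and $\varpi\in(0,1)$. There are two models with $|\mathcal Z|=4$, and constants $c,K_*>0$, such that for all $K\ge K_*$ and $1\le R\le1/\epsilon_K$:*

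*(i) the first model satisfies Assumption A1, has $g(\theta)=\theta$, and $\mathcal W_2(\mu_K,\nu)\ge c\sqrt{R\epsilon_K}$;*

*(ii) the second satisfies Assumptions A1 and A2, and $\mathcal W_2(\mu_K,\nu)\ge c(\sqrt{\epsilon_K}+R\epsilon_K)$.*

*Both lower bounds hold already for the distance between the means.*

**Remark 2.** If $R$ is chosen as a function of the horizon, then $R\epsilon_K\to0$ suffices for consistency, while $R=\lfloor1/\epsilon_K\rfloor$ can leave a bias of constant order. For smooth updates, a buffer of length up to $\epsilon_K^{-1/2}$ does not change the worst-case rate. For discontinuous updates, it costs a factor $\sqrt R$.

**Remark 3.** Paulin and Whalley (2026) obtain a square-root error from rare, large noise spikes. In Theorem 2(i), the gradient error is bounded and the target is standard Gaussian, and the error comes from policy switching. The first-order rates known for independent data therefore do not extend to greedy control, whatever moments are assumed.

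## 4 Application to Deep Q-Networks

We give bounded functions on $\mathcal Z$ the supremum norm, and kernels the corresponding operator norm. A function is *definable* if its graph is first-order definable, with real parameters, in the real field with exponentiation. This class is closed under composition. It contains polynomials, ReLU, sigmoid, tanh, softmax, clipping, and argmax with a fixed tie-breaking order.

**Proposition 1.** *(a) Let $G(\theta,z)=g_0(\theta)+F(\theta,z)$, where $g_0$ is Lipschitz and dissipative and $F$ is bounded. Suppose the kernels have stationary projections $\Pi_\theta$ with $\sup_\theta\|P_\theta^n-\Pi_\theta\|\le Ce^{-cn}$. If $\theta\mapsto F(\theta,\cdot)$ and $\theta\mapsto P_\theta$ are regular, then (H1)–(H3) of Assumption A1 hold.*

*(b) Every bounded definable function $f:\mathbb R^d\to\mathbb R$ is regular.*

Consider an environment with finitely many states, actions and reward values. Let $Q_\theta$ be a network of any depth with the activations above, and use its $\varepsilon$-greedy policy. Let $g_0$ be the gradient of the negative log-density of a Gaussian prior, and take

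$$
F(\theta,z)=\operatorname{clip}\big[(Q_\theta(s,a)-r-\gamma Q_\theta(s',a'))\nabla_\theta Q_\theta(s,a)\big].
$$

Here $\gamma$ is the discount factor, and backpropagation uses a fixed convention at kinks. The finitely many entries of $F(\theta,\cdot)$ and $P_\theta$ are bounded and definable, hence regular. The kernel $P_\theta$ takes finitely many values. If each has a single recurrent class, which is aperiodic, then Proposition 1 and Theorem 1 apply. The same argument covers the Q-learning target $\max_{a'}Q_\theta(s',a')$ and the clipped full gradient of the squared Bellman residual.

## 5 Conclusion

SGLD converges along a single trajectory under greedy control and replay. Its worst-case error has exact order $\sqrt{R\epsilon_K}$, or $\sqrt{\epsilon_K}+R\epsilon_K$ for smooth updates.

The sharpness concerns $R$ and $K$. The constants are not optimized, and they can be exponentially large in the model parameters, as is usual without convexity. Condition (3) forces jumps to be bounded, which is why Section 4 uses clipping. Like the theorem it improves, Theorem 1 concerns the SGLD recursion and does not analyze the latent-variable inner loop of LKTD.

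## A Appendix: Proofs of the Theoretical Results

### A.1 Assumptions

All maps and kernels are jointly measurable.

**Assumption A1.** There are constants $L,m>0$ and $b\ge0$, and maps $g:\mathbb R^d\to\mathbb R^d$ and $H:\mathbb R^d\times\mathcal Z\to\mathbb R^d$, with the following properties.

- **(H1)** Each of $|G(\theta,z)|$, $|g(\theta)|$, $|H(\theta,z)|$ is at most $L(1+|\theta|)$, and
$$\int(G+H)(\theta,z')\,P_\theta(z,dz')=g(\theta)+H(\theta,z).$$
- **(H2)** The map $\theta\mapsto(G(\theta,\cdot),g(\theta),H(\theta,\cdot))$ is $L$-regular for the maximum of the three supremum norms.
- **(H3)** $\langle\theta,g(\theta)\rangle\ge m|\theta|^2-b$.
- **(H4)** $\|\theta_0\|_2<\infty$, $\mathbb E[\xi_k\mid\mathcal F_{k-1}]=0$, and $\mathbb E[|\xi_k|^2\mid\mathcal F_{k-1}]\le L^2(1+|\theta_{k-1}|)^2$.

Integrating (H1) against a stationary law of $P_\theta$ identifies $g(\theta)$ as the stationary mean of $G(\theta,\cdot)$.

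**Assumption A2.** For every $z$, the derivative $\nabla_\theta G(\cdot,z)$ exists, is bounded by $L$, and is $L$-Lipschitz.

### A.2 Occupation Estimates

In Sections A.2–A.4, constants depend only on $d,\beta,L,m,b$ and, where one is fixed, a time horizon $\ell\ge1$.

Let $\omega$ be the oscillation of the map in (H2). Then

$$
\omega(y,r)\le\omega(y',r+|y-y'|),\qquad \omega(y,r+r')\le\omega(y,2r)+\omega(y,2r'),\qquad \omega(y,r)\le L(1+r). \tag{6}
$$

The last inequality follows by averaging $\omega(y,r)\le\omega(y',r+1)$ over $y'\in B(y,1)$. Moreover,

$$
|g(x)-g(y)|\le\omega(y,2|x-y|)\le3L(1\vee|x-y|). \tag{7}
$$

We use two known facts. First, an SDE with constant nondegenerate noise and a measurable drift of linear growth has a pathwise unique strong solution (Veretennikov, 1981, with localization). The solution is strong Markov in any filtration for which $W$ is a Brownian motion. Write $T_t$ for the semigroup of (2).

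Second, under (7) and $|g(0)|\le L$, Theorem 1.2(i) of Menozzi et al. (2021) gives a transition density satisfying, for $0<t\le\ell$,

$$
C^{-1}t^{-d/2}e^{-C|y-\chi_t(x)|^2/t}\le p_t(x,y)\le Ct^{-d/2}e^{-|y-\chi_t(x)|^2/(Ct)}. \tag{8}
$$

Here $\chi_t$ is the flow of a fixed mollification of $-g$, so $|\chi_t(x)|\le C(1+|x|)$.

Cover $\mathbb R^d$ by a lattice of balls of radius $\sqrt{t\wedge1}$, and apply (3) and (8) on each ball. Summing gives

$$
\sup_x\mathbb E_x\,\omega(Y_t,r)\le Cr/\sqrt t,\qquad 0<t\le\ell. \tag{9}
$$

Occupation bounds near discontinuities are a standard tool for Euler schemes; see Leobacher and Szölgyenyi (2018). We need a version with a random radius.

**Lemma A1.** *Let $Y$ solve (2), where $W$ is a Brownian motion for a filtration $(\mathcal H_t)$. Let $\rho\ge0$ be adapted, nondecreasing and right-continuous, with $\|\rho_\ell\|_2<\infty$.*

*(a) For $0\le t_1<t_2\le\ell$,*

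$$\Big\|\int_{t_1}^{t_2}\omega(Y_t,\rho_t)\,dt\Big\|_2\le C\sqrt{t_2-t_1}\,\|\rho_{t_2}\|_2.$$

*(b) If a random variable $Z$ satisfies $\rho_t\le Z+3\int_0^t\omega(Y_s,2\rho_s)\,ds$ for all $t\le\ell$, then $\|\rho_\ell\|_2\le C\|Z\|_2$.*

*(c) For $0<u\le1$, define*

$$V_t^u=\sqrt u+\sup_{(t-2u)_+\le s\le t}|Y_s-Y_t|,\qquad J_u=\int_0^\ell\omega(Y_t,2V^u_t)\,dt.$$

*Then $\|J_u\|_2\le C\sqrt u\,(1+\|Y_0\|_2)$.*

*Proof.* (a) Put $h=t_2-t_1$ and $A_s=\int_{t_1}^s\omega(Y_t,\rho_t)\,dt$. By (6), $A_{t_2}\in L^2$. We have

$$\omega(y,\rho_t)\le\sum_{j\in\mathbb Z}\mathbf 1\{\rho_t\ge2^j\}\,\omega(y,2^{j+1}).$$

Fix $s\in[t_1,t_2]$. For each $j$, apply the strong Markov property and (9) at the stopping time $\inf\{t\ge s:\rho_t\ge2^j\}$. This yields

$$
\mathbb E[A_{t_2}-A_s\mid\mathcal H_s]\le C\sqrt h\sum_j2^j\,\mathbb P(\rho_{t_2}\ge2^j\mid\mathcal H_s)\le C\sqrt h\,\mathbb E[\rho_{t_2}\mid\mathcal H_s].
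$$

As in Garsia's energy inequality, it follows that

$$
\mathbb EA_{t_2}^2=2\int_{t_1}^{t_2}\mathbb E\big[(A_{t_2}-A_s)\,\omega(Y_s,\rho_s)\big]ds\le C\sqrt h\,\mathbb E[\rho_{t_2}A_{t_2}].
$$

Cauchy–Schwarz proves (a).

(b) Divide $[0,\ell]$ into intervals of a sufficiently small constant length $h$. By (a),

$$\|\rho_{jh}\|_2\le\|Z\|_2+\tfrac12\sum_{i=1}^j\|\rho_{ih}\|_2.$$

Induction gives $\|\rho_{jh}\|_2\le2^j\|Z\|_2$.

(c) Put $N=1+\|Y_0\|_2$. Linear growth gives $\|\sup_{t\le\ell}|Y_t|\|_2\le CN$. By (6), the times $t\le2u$ contribute at most $CuN$ in $L^2$.

For $t=s+2u$, let

$$U_s=\sup_{v\le2u}|Y_{s+v}-Y_s|,\qquad B_s=u^{-1/2}\sup_{v\le2u}|W_{s+v}-W_s|.$$

The variable $B_s$ is independent of $\mathcal H_s$, and its law does not depend on $s$ or $u$. Gronwall's inequality gives $U_s\le Cu(1+|Y_s|)+C\sqrt uB_s$. Set $r_s=C\sqrt u(1+\sup_{v\le s}|Y_v|)$ with $C$ large. By (6),

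$$\omega(Y_t,2V_t^u)\le\omega(Y_s,2\sqrt u+5U_s)\le a_s:=\omega\big(Y_s,r_s(1+B_s)\big).$$

Let

$$\bar a_s=\mathbb E[a_s\mid\mathcal H_s]=\int\omega(Y_s,r_s(1+v))\,\mathbb P(B_0\in dv).$$

Minkowski's inequality and (a) give $\|\int\bar a_s\,ds\|_2\le C\sqrt uN$, where the integral is over $[0,(\ell-2u)_+]$.

The variable $a_s-\bar a_s$ is $\mathcal H_{s+2u}$-measurable and centered given $\mathcal H_s$. Its $L^2$ norm is at most $CN$ by (6). These variables are therefore uncorrelated at lags above $2u$, and $\|\int(a_s-\bar a_s)\,ds\|_2^2\le CuN^2$. ∎

### A.3 Comparison over a Finite Time

**Lemma A2.** *If $j<k$, $R\epsilon_{j+1}\le1$ and $S_k-S_j\le\ell$, then*

$$\mathcal W_2(\mu_k,\mu_jT_{S_k-S_j})\le C(1+\|\theta_j\|_2)\,\delta_{j+1}.$$

*Proof.* The initial buffer is arbitrary, so we may shift indices and assume $j=0$. Call the final index $n$, and put $\epsilon=\epsilon_1$, $\tau=R\epsilon$ and $N=1+\|\theta_0\|_2$.

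Using independent Brownian bridges, construct $W$ with $W_{S_k}-W_{S_{k-1}}=\sqrt{\epsilon_k}\,\mathfrak e_k$ for $k\le n$, and continue it independently after $S_n$. Let $\mathcal H_t$ be generated by $(W_s)_{s\le t}$ and by those $\mathcal F_k$ with $k\le n$ and $S_k\le t$. Then $W$ is an $(\mathcal H_t)$-Brownian motion. Let $Y$ solve (2) with $Y_0=\theta_0$, and set

$$
\rho_t=\max_{k\le n:\,S_k\le t}|\theta_k-Y_{S_k}|,\qquad M=1+\max_{k\le n}|\theta_k|+\sup_{t\le\ell}|Y_t|.
$$

Linear growth, (H4), and the inequalities of Doob and Gronwall give

$$\|M\|_2\le CN. \tag{10}$$

We will show that $\|\rho_\ell\|_2\le CN\delta_1$.

*Step 1: the replay lag.* For $0\le i<R$ and $q\le n$,

$$
\sum_{k=1}^q\epsilon_kG(\theta_{k-1},z_{k-i})=\sum_{k=1}^q\epsilon_kG(\theta_{k-1},z_k)+E_{i,q}+O(\tau M),
$$

where

$$
E_{i,q}=\sum_{k=1}^{q-i}\epsilon_{k+i}\big[G(\theta_{k+i-1},z_k)-G(\theta_{k-1},z_k)\big].
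$$

Indeed, there are at most $2i$ boundary terms, and $\sum_k(\epsilon_k-\epsilon_{k+i})\le i\epsilon\le\tau$.

*Step 2: the Markov dependence.* We use the Poisson-equation decomposition of Benveniste et al. (1990). By (H1),

$$D_k=(G+H)(\theta_{k-1},z_k)-g(\theta_{k-1})-H(\theta_{k-1},z_{k-1})$$

is a martingale difference with $|D_k|\le C(1+|\theta_{k-1}|)$. Summation by parts gives

$$
\sum_{k=1}^q\epsilon_k\big[G(\theta_{k-1},z_k)-g(\theta_{k-1})\big]=\sum_{k=1}^q\epsilon_kD_k+E_q'+O(\epsilon M),
$$

where

$$
E_q'=\sum_{k=2}^q\epsilon_k\big[H(\theta_{k-1},z_{k-1})-H(\theta_{k-2},z_{k-1})\big].
$$

Define also

$$E_q''=\sum_{k=1}^q\int_{S_{k-1}}^{S_k}[g(\theta_{k-1})-g(Y_t)]\,dt.$$

Subtracting (2) from (1), we obtain

$$
|\theta_q-Y_{S_q}|\le Z_0+\frac1R\sum_{i<R}|E_{i,q}|+|E_q'|+|E_q''|, \tag{11}
$$

where $Z_0=C\tau M+\max_{q\le n}|\sum_{k\le q}\epsilon_k(D_k+\xi_k)|$. Since $\sum_{k\le n}\epsilon_k^2\le\epsilon\ell$, Doob's inequality gives $\|Z_0\|_2\le CN(\tau+\sqrt\epsilon)$.

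*Step 3: general updates.* Let $t\in[S_{k-1},S_k)$ with $k\le n$. If $(k-1-R)_+\le l\le k-1$, then $0\le t-S_l\le2\tau$. Hence $\theta_l$ lies in the open ball $B(Y_t,\rho_t+V_t^\tau)$.

In each of $E_{i,q}$, $E_q'$ and $E_q''$, the term with weight $\epsilon_k$ compares two points of this ball. Each of the three sums is therefore bounded in norm by

$$
\int_0^{S_q}\omega(Y_t,\rho_t+V_t^\tau)\,dt\le J_\tau+\int_0^{S_q}\omega(Y_t,2\rho_t)\,dt. \tag{12}
$$

By (11), Lemma A1(b) applies with $Z=Z_0+3J_\tau$. Lemma A1(c) then gives $\|\rho_\ell\|_2\le CN\sqrt\tau$.

*Step 4: smooth updates.* The sums $E_q'$ and $E_q''$ involve lags of at most one stage. For them, (12) holds with $J_\epsilon$ in place of $J_\tau$. It remains to prove, under Assumption A2, that

$$\big\|\max_{q\le n}|E_{i,q}|\big\|_2\le CN\tau\qquad(0\le i<R). \tag{13}$$

Fix $i$, and put $w_k=\sigma(W_{S_{k+i-1}}-W_{S_{k-1}})$ for $k\le n-i$. This centered Gaussian vector has covariance at most $\sigma^2\tau I_d$ and is independent of $(\mathcal F_{k-1},z_k)$. By (1), (H4) and (10),

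$$\|\theta_{k+i-1}-\theta_{k-1}-w_k\|_2\le CN\tau.$$

Use the Lipschitz bound on $G$ for this remainder and Taylor's formula for $w_k$. This gives

$$
G(\theta_{k+i-1},z_k)-G(\theta_{k-1},z_k)=\nabla_\theta G(\theta_{k-1},z_k)w_k+\zeta_k,\qquad\|\zeta_k\|_2\le CN\tau.
$$

The terms $\zeta_k$ contribute at most $CN\tau$ to (13).

The $k$th linear term is centered given $\mathcal F_{k-1}$ and is $\mathcal F_{k+R-1}$-measurable. Along each residue class modulo $R$, these terms are thus martingale differences. Doob's inequality in each class, followed by Cauchy–Schwarz over the classes, bounds their contribution by

$$C\Big(R\,\tau\sum_{k\le n}\epsilon_k^2\Big)^{1/2}\le C\tau.$$

This proves (13). Apply Lemma A1(b) with $Z=Z_0+2J_\epsilon+R^{-1}\sum_{i<R}\max_q|E_{i,q}|$ to obtain $\|\rho_\ell\|_2\le CN(\sqrt\epsilon+\tau)$. ∎

### A.4 Contraction of the Diffusion

**Lemma A3.** *The diffusion (2) has a unique invariant law $\nu$, and $\nu(|\cdot|^2)\le C$. For every law $\mu$ with a finite second moment and every $t\ge1$,*

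$$\mathcal W_2(\mu T_t,\nu)\le Ce^{-ct}\,\mathcal W_2(\mu,\nu).$$

The route through hypercontractivity, a transport inequality and an entropy-cost inequality follows Wang (2016, 2017); see also Monmarché and Wang (2023). We give the details because our drift need not be one-sided Lipschitz. Relative entropy is denoted by $\mathrm{KL}$.

*Proof. Step 1: ergodicity and tails.* By (H3), $\mathbb E_x|Y_1|^2\le e^{-2m}|x|^2+C$. By (8), $T_1$ satisfies a minorization condition on every ball. Under these two conditions, Harris' theorem (Hairer and Mattingly, 2011) gives a unique invariant law $\nu$ for $T_1$, with geometric convergence. Uniqueness and commutation make $\nu$ invariant for every $T_t$, and

$$\|T_t(x,\cdot)-\nu\|_{\mathrm{TV}}\le C(1+|x|^2)e^{-ct}. \tag{14}$$

Let $\kappa=m/(2\sigma^2)$ and $a(s)=\kappa e^{-m(t-s)}$. By Itô's formula and (H3),

$$\exp\Big(a(s)|Y_s|^2-(2b+\sigma^2d)\int_0^sa(v)\,dv\Big),\qquad 0\le s\le t,$$

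is a nonnegative local supermartingale. Therefore

$$\mathbb E_xe^{\kappa|Y_t|^2}\le C\exp(\kappa e^{-mt}|x|^2). \tag{15}$$

Letting $t\to\infty$ gives $\nu(e^{\kappa|\cdot|^2})\le C$. In particular, a fixed ball has $\nu$-mass at least $1/2$. From $\nu=\nu T_1$ and (8), the density of $\nu$ satisfies $\nu(y)\ge ce^{-C|y|^2}$.

*Step 2: entropy contraction.* In this step, norms are taken with respect to $\nu$. For $t\ge1$, (8) and the semigroup property give $p_t\le C$. Thus

$$k_t(x,y):=p_t(x,y)/\nu(y)\le Ce^{C|y|^2}.$$

For a fixed $q\in(1,2)$ close enough to $1$, (15) yields

$$\|k_t(x,\cdot)\|_q^q=\mathbb E_x\,k_t(x,Y_t)^{q-1}\le C\exp(\kappa e^{-mt}|x|^2).$$

Fix $q_1\in(1,q)$, with conjugate exponent $p>2$. Interpolating with the $L^1$ bound (14) gives

$$\|k_t(x,\cdot)-1\|_{q_1}\le Ce^{-ct}(1+|x|^2)\exp(\kappa e^{-mt}|x|^2).$$

Once $2pe^{-mt}\le1/2$, the right side has $L^{2p}(\nu)$ norm at most $Ce^{-ct}$. Hölder's inequality then gives $\|T_t-\nu\|_{p\to2p}\le Ce^{-ct}$.

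We also have $\|T_t-\nu\|_{1\to1}\le2$. By the Riesz–Thorin theorem, there is a fixed $s>2$ with $\|T_t-\nu\|_{2\to s}\le Ce^{-ct}$ for large $t$. Choose $t_0\ge1$ so that this norm is at most $(s-1)^{-1/2}$ at $t=t_0$.

For a constant $a$ and a centered function $h$, one has $\|a+h\|_s^2\le a^2+(s-1)\|h\|_s^2$ (Rio, 2009, Proposition 2.1). Hence

$$\|T_{t_0}f\|_s^2\le\nu(f)^2+\|f-\nu(f)\|_2^2=\|f\|_2^2.$$

For bounded $\phi$, Jensen's inequality and the variational formula for entropy now give

$$
(\mu T_{t_0})(\phi)\le\frac2s\,\mu\Big(\log\big[(T_{t_0}e^{\phi/2})^s\big]\Big)\le\frac2s\,\mathrm{KL}(\mu\|\nu)+\log\nu(e^\phi).
$$

Taking the supremum over $\phi$ shows that

$$\mathrm{KL}(\mu T_{t_0}\|\nu)\le\tfrac2s\,\mathrm{KL}(\mu\|\nu). \tag{16}$$

*Step 3: a transport inequality.* We first use the Girsanov argument of Djellout et al. (2004). Let $\eta$ have density $f$ and finite entropy with respect to $T_{t_0}(x,\cdot)$. Let $X$ solve (2) from $x$ on Wiener space, and tilt the Wiener measure by $f(X_{t_0})$.

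Under the tilted measure there is an adapted $u$ such that $\widetilde W=W-\int_0^\cdot u_t\,dt$ is a Brownian motion and

$$\mathbb E\int_0^{t_0}|u_t|^2dt=2\,\mathrm{KL}(\eta\|T_{t_0}(x,\cdot)).$$

Let $Y$ solve (2) from $x$, driven by $\widetilde W$. By (7), $\rho_t=\sup_{v\le t}|X_v-Y_v|$ satisfies

$$\rho_t\le\sigma\int_0^{t_0}|u_v|\,dv+\int_0^t\omega(Y_v,2\rho_v)\,dv.$$

It is square integrable by (6) and the ordinary Gronwall inequality. Lemma A1(b) gives, uniformly in $x$,

$$\mathcal W_2(\eta,T_{t_0}(x,\cdot))^2\le C\,\mathrm{KL}(\eta\|T_{t_0}(x,\cdot)). \tag{17}$$

Now let $\mu=f\nu$ have finite entropy. Disintegrate the law $f(y)\nu(dx)T_{t_0}(x,dy)$ as $\mu'(dx)\eta_x(dy)$. Its second marginal is $\mu$, and the chain rule gives

$$\mathrm{KL}(\mu'\|\nu)+\int\mathrm{KL}(\eta_x\|T_{t_0}(x,\cdot))\,\mu'(dx)=\mathrm{KL}(\mu\|\nu).$$

By (16), (17) and the convexity of $\mathcal W_2^2$, the law $\mu^{(1)}=\mu'T_{t_0}$ satisfies

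$$\mathcal W_2(\mu,\mu^{(1)})^2\le C\,\mathrm{KL}(\mu\|\nu),\qquad\mathrm{KL}(\mu^{(1)}\|\nu)\le\tfrac2s\,\mathrm{KL}(\mu\|\nu).$$

Repeating this construction gives laws $\mu^{(n)}$ that converge to $\nu$ in total variation. Sum the geometric series of distances and use the lower semicontinuity of $\mathcal W_2$. This proves

$$\mathcal W_2(\mu,\nu)^2\le C\,\mathrm{KL}(\mu\|\nu). \tag{18}$$

*Step 4: an entropy-cost inequality.* We couple by change of measure, as in Arnaudon et al. (2006). Fix a small $h\le1/2$, and put $h_n=2^{-n}h$ and $s_n=\sum_{0\le i<n}h_i$. Let $Y$ solve (2) from $y$. Starting from $X_0=x$, solve successively

$$dX_t=\big(-g(X_t)-\Delta_n/h_n\big)dt+\sigma\,dW_t\quad\text{on }[s_n,s_{n+1}],\qquad\Delta_n=X_{s_n}-Y_{s_n}.$$

Each equation has a strong solution, since the added drift is a constant known at time $s_n$. On this interval, put

$$\rho_t=\sup_{s_n\le v\le t}|X_v-Y_v|,\qquad A_n=\int_{s_n}^{s_{n+1}}\omega(Y_t,2\rho_t)\,dt.$$

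Then $\rho_{s_{n+1}}\le|\Delta_n|+A_n$ and $|\Delta_{n+1}|\le A_n$. For $h$ small enough, Lemma A1(a) gives $\|A_n\|_2\le\frac13\|\rho_{s_{n+1}}\|_2$. It follows that

$$\|\rho_{s_{n+1}}\|_2\le\tfrac32\|\Delta_n\|_2,\qquad\|\Delta_n\|_2\le2^{-n}|x-y|.$$

Thus $X$ extends continuously to time $2h$, with $X_{2h}=Y_{2h}$ almost surely.

We apply Girsanov's theorem, first stopping the added drift when its energy reaches a fixed level. Lower semicontinuity of entropy lets us remove the stopping, and we obtain

$$\mathrm{KL}\big(T_{2h}(y,\cdot)\|T_{2h}(x,\cdot)\big)\le\frac1{2\sigma^2}\sum_n\frac{\|\Delta_n\|_2^2}{h_n}\le\frac{|x-y|^2}{\sigma^2h}.$$

Integrating over an optimal coupling and using joint convexity gives $\mathrm{KL}(\mu T_{2h}\|\nu)\le C\,\mathcal W_2(\mu,\nu)^2$. Entropy relative to $\nu$ is nonincreasing along $T_t$. Together with (16) and (18), this gives

$$\mathcal W_2(\mu T_t,\nu)^2\le C(2/s)^{\lfloor(t-2h)/t_0\rfloor}\,\mathcal W_2(\mu,\nu)^2,\qquad t\ge1.$$

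This proves the lemma. ∎

### A.5 Proof of Theorem 1

(a) Write $w_k=\mathcal W_2(\mu_k,\nu)$, so that $\|\theta_k\|_2\le w_k+C$. Choose $\ell\ge2$ so that the factor in Lemma A3 is at most $1/4$ for $t\ge\ell-1$. We take $c\le1$.

If $j\le i<k$ and $\ell-1\le S_k-S_i\le\ell$, Lemmas A2 and A3 give

$$w_k\le\tfrac14w_i+C_1(1+w_i)\delta_{i+1}.$$

Since $\delta_{i+1}\le2\sqrt{R\epsilon_{j+1}}$, we can choose $c$ so that $C_1\delta_{i+1}\le1/4$. Then

$$w_k\le\tfrac12w_i+C_1\delta_{i+1}. \tag{19}$$

Let $K_0=K$. Let $K_{l+1}$ be the largest index $i\ge j$ with $S_{K_l}-S_i\ge\ell-1$, and stop at $K_n$ when no such index exists. The learning rates involved are at most $1$, so (19) applies to each block. Also $S_{K_n}-S_j<\ell$, so (10) gives $w_{K_n}\le C(1+\|\theta_j\|_2)$. Hence

$$w_K\le C2^{-n}(1+\|\theta_j\|_2)+2C_1\sum_{l=1}^n2^{-l}\delta_{K_l+1}.$$

Take $\lambda=(\log2)/(2\ell)$. Since $S_K-S_j\le(n+1)\ell$ and $S_K-S_{K_l+1}\le l\ell$, we have

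$$2^{-n}\le2e^{-\lambda(S_K-S_j)},\qquad 2^{-l}\le2^{-l/2}e^{-\lambda(S_K-S_{K_l+1})}.$$

This proves (4).

(b) Linear growth and (H4) give $1+\mathbb E|\theta_k|^2\le(1+C\epsilon_k)(1+\mathbb E|\theta_{k-1}|^2)$, with $C$ independent of $R$. Therefore

$$1+\|\theta_j\|_2\le2e^{C_2S_j}(1+\|\theta_0\|_2).$$

Take $j=\lfloor\eta K\rfloor$. Since $S_j/S_K\le\eta^{1-\varpi}/(1-\varpi)$, a small fixed $\eta\in(0,1)$ ensures $(C_2+\lambda)S_j\le\lambda S_K/2$.

For $j<k\le K$ we have $\epsilon_k\le\eta^{-\varpi}\epsilon_K$. After decreasing $c$, part (a) applies and gives

$$w_K\le C(1+\|\theta_0\|_2)e^{-\lambda S_K/2}+C\delta_K.$$

Finally, $S_K\ge\epsilon_0K^{1-\varpi}$ implies $e^{-\lambda S_K/2}\le C\sqrt{\epsilon_K}\le C\delta_K$. ∎

### A.6 Proof of Corollary 1

Rewrite the recursion as (1) with a one-point tuple space, update $g$, and noise $G(\theta_{k-1},z_k)-g(\theta_{k-1})$. Assumption A1 holds with $H=0$, after enlarging $L$. Theorem 1(b) covers all but finitely many $K$. The remaining iterates have finite second moments, so they are covered by enlarging $C$.

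The hypotheses of the corollary follow from conditions (C1) and (C3)–(C6) of Shih and Liang. Their condition (C2) identifies $\nu$ as $\nu_{\mathcal N}$. ∎

### A.7 Proof of Theorem 2

*The models.* Write $\theta=(x,y)$ and $z=(a,a')\in\{-1,1\}^2$, with $\operatorname{sgn}0=1$. The kernel $P_\theta$ sends $(a,a')$ to $(a',\operatorname{sgn}x)$. Thus the tuple records the last two greedy actions for $Q_\theta(a)=ax$:

$$z_k=(\operatorname{sgn}x_{k-2},\operatorname{sgn}x_{k-1}),\qquad k\ge2.$$

Let $G(\theta,z)=(x,\;y-f(x,z))$, where $f$ is one of

$$f_1(x,z)=\mathbf 1\{a\ne\operatorname{sgn}x\},\qquad f_2(x,z)=\mathbf 1\{a\ne a'\}-xa'.$$

In both cases (H1) holds with $H(\theta,z)=(0,-\mathbf 1\{a'\ne\operatorname{sgn}x\})$. The mean fields are $g=(x,y)$ and $g=(x,y+|x|)$, respectively, and both satisfy $\langle\theta,g\rangle\ge|\theta|^2/2$. Every component of $G$, $g$ and $H$ is a Lipschitz function plus a constant multiple of $\mathbf 1\{x\ge0\}$, so (H2) holds. In the second model $G$ is affine in $\theta$, so Assumption A2 holds.

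Under $\nu$, the coordinate $x$ is standard Gaussian, and $\nu(g)=0$ by stationarity. The mean $\bar y$ of $y$ under $\nu$ is therefore $0$ in the first model and $-\sqrt{2/\pi}$ in the second.

*Gaussian estimates.* The sequence $x_k=(1-\epsilon_k)x_{k-1}+\sqrt{2\epsilon_k}\,\mathfrak e_k^{(1)}$ is centered Gaussian. Its variance satisfies

$$v_k-1=(1-\epsilon_k)^2(v_{k-1}-1)+\epsilon_k^2,\qquad v_0=1.$$

Thus $1\le v_k\le2$. Iterating from $\lfloor k/2\rfloor$ gives

$$v_k-1\le e^{-(S_k-S_{\lfloor k/2\rfloor})}+\epsilon_{\lfloor k/2\rfloor+1}\le C\epsilon_k.$$

Let $j\le k\le K$ with $(k-j)\epsilon_K\le1$, and put $A=\prod_{l=j+1}^k(1-\epsilon_l)$. Since $2\epsilon_l\ge1-(1-\epsilon_l)^2$, we have $\operatorname{Var}(x_k\mid x_j)\ge1-A^2$. The correlation $\varrho\ge0$ of $x_j$ and $x_k$ therefore satisfies

$$1-\varrho^2\ge(1-A^2)/2\ge c(k-j)\epsilon_K.$$

The standard formulas for a Gaussian pair give

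$$
\mathbb P(\operatorname{sgn}x_j\ne\operatorname{sgn}x_k)=\frac{\arccos\varrho}{\pi}\ge c\sqrt{(k-j)\epsilon_K},
$$

$$
\mathbb E[x_k\operatorname{sgn}x_j]=\varrho\sqrt{2v_k/\pi}\le\sqrt{2/\pi}-c(k-j)\epsilon_K+C\epsilon_k.
$$

*The bias.* For large $K$, the condition $R\le1/\epsilon_K$ implies $R+2\le K/4$. For $K/2<k\le K$ and $0\le i<R$, the preceding estimates give

$$
\mathbb Ef_1(x_{k-1},z_{k-i})\ge c\sqrt{(i+1)\epsilon_K},
$$

$$
\mathbb Ef_2(x_{k-1},z_{k-i})+\sqrt{2/\pi}\ge c\sqrt{\epsilon_K}+c\,i\epsilon_K-C\epsilon_K.
$$

In either model, the average of $\mathbb Ef(x_{k-1},z_{k-i})$ over $i$ is thus at least $\bar y+c\delta_K$ once $K$ is large. Hence $u_k=\mathbb Ey_k-\bar y$ satisfies

$$u_k\ge(1-\epsilon_k)u_{k-1}+c\,\epsilon_k\delta_K,\qquad K/2<k\le K.$$

Moreover, $|u_k|\le C$ for all $k$, because $|f|\le1+|x|$ and $v_k\le2$. Iterating gives

$$u_K\ge c\delta_K-Ce^{-cK^{1-\varpi}}\ge c\delta_K/2$$

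for $K\ge K_*$, where $K_*$ does not depend on $R$. The theorem follows from $\mathcal W_2(\mu_K,\nu)\ge|u_K|$. ∎

### A.8 Proof of Proposition 1

(a) The operators

$$\Gamma_\theta=(I-P_\theta+\Pi_\theta)^{-1}=\sum_{n\ge0}(P_\theta-\Pi_\theta)^n$$

are uniformly bounded, and $(I-P_\theta)\Gamma_\theta=I-\Pi_\theta$. Set

$$g(\theta)=g_0(\theta)+\Pi_\theta F(\theta,\cdot),\qquad H(\theta,\cdot)=\Gamma_\theta(P_\theta-\Pi_\theta)F(\theta,\cdot).$$

Then (H1) holds. Since $g-g_0$ is bounded, (H3) holds as well. We have the identities

$$
\Pi_\theta-\Pi_\vartheta=\Pi_\theta(P_\theta-P_\vartheta)\Gamma_\vartheta,\qquad \Gamma_\theta-\Gamma_\vartheta=\Gamma_\theta\big[(P_\theta-\Pi_\theta)-(P_\vartheta-\Pi_\vartheta)\big]\Gamma_\vartheta.
$$

They bound the increments of $(G,g,H)$ by

$$C\big(|\theta-\vartheta|+\|F(\theta,\cdot)-F(\vartheta,\cdot)\|+\|P_\theta-P_\vartheta\|\big),$$

which proves (H2).

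(b) Let $|f|\le B$. Inequality (3) is immediate for $r\ge s$, so assume $r<s$. Let $A_v$ be the boundary of $\{f>v\}$. Since balls are connected,

$$\operatorname{osc}_f(y,r)\le\int_{-B}^B\mathbf 1\{B(y,r)\cap A_v\ne\emptyset\}\,dv. \tag{20}$$

The real exponential field is o-minimal (Wilkie, 1996). In an o-minimal structure, the boundary of a definable subset of $\mathbb R^d$ has dimension below $d$, and the number of connected components is bounded in any definable family (van den Dries, 1998, Chapters 3–4). Hence each $A_v$ is closed and Lebesgue-null. Its intersection with any affine subspace has at most $N$ components, where $N$ is independent of $v$ and of the subspace.

We now use Vitushkin's counting argument (see Yomdin and Comte, 2004). Choose a cubic grid of mesh $r$ with no vertex in $A_v$. For each closed cell meeting $A_v\cap B(x,2s)$, choose a face of smallest dimension $j$ that meets $A_v$, allowing the cell itself. Then $j\ge1$, and $A_v$ misses the relative boundary of the face. The relative interior of the face therefore contains a whole component of the intersection of $A_v$ with its affine span.

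At most $C(s/r)^{d-j}$ grid planes of dimension $j$ are involved. Each contains at most $N$ chosen faces of that dimension, and each face belongs to at most $2^d$ cells. So at most $C(s/r)^{d-1}$ cells meet $A_v\cap B(x,2s)$. It follows that

$$\big|\{y\in B(x,s):B(y,r)\cap A_v\ne\emptyset\}\big|\le Crs^{d-1}.$$

Integrating (20) over $B(x,s)$ proves (3). ∎
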